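# ESTIMATING THE RENEWAL MEASURE ON THE WHOLE HALF-LINE: RATES, NORMALITY AND A DIOPHANTINE THRESHOLD

Claude

*Autonomous unpublished manuscript*

We study the empirical renewal measure uniformly in time, without a weight function, for an arbitrary nonarithmetic lifetime distribution with finite variance and characteristic function $\varphi$. On a least favourable interval of length at most one, its error has exact order $\sup_{s\ge1}s^{-1}(1+n|1-\varphi(s)|)^{-1/2}$. This is also a local minimax lower bound, and taking the supremum over all such intervals costs at most a factor $\sqrt{\log\log n}$. A uniform central limit theorem holds, and the bootstrap is valid, if $s^2|1-\varphi(s)|/\log\log s\to\infty$. The central limit theorem requires $s^2|1-\varphi(s)|\to\infty$, and the iterated logarithm cannot be removed from the sufficient condition. For lifetimes with two incommensurable values the uniform central limit theorem always fails, and uniform root-$n$ consistency holds exactly when their ratio is badly approximable. The method also gives a Dvoretzky–Kiefer–Wolfowitz inequality for convolution powers, valid for every distribution on the line.

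*Key words and phrases.* Renewal measure, nonparametric estimation, functional central limit theorem, bootstrap, Diophantine approximation.

## 1. Introduction

A component is replaced whenever it fails, and the successive lifetimes $X_1,X_2,\dots$ are independent with distribution $F$ and mean $\mu$. The expected number of installations in a period $I$ is $U(I)$, where
$$U=\sum_{k\ge0}F^{\star k}$$
is the renewal measure. Much of renewal theory concerns $U$ on short intervals at late times. Blackwell's theorem says that $U((t,t+1])\to1/\mu$ for nonarithmetic $F$, and solutions of renewal equations are integrals against $U$ [Feller (1971), Chapter XI].

When only a sample of size $n$ is available, one can replace $F$ by the empirical distribution $\hat F_n$. Grübel and Pitts (1993) proved consistency, asymptotic normality and validity of the bootstrap for the resulting estimator $\hat U_n$, the last two under a moment of order above four. They treat $t\mapsto\hat U_n([0,t])$ in a supremum norm with weight $1/(1+t)$. Such a weight is unavoidable for the renewal function itself, but it discards the local information. For a unit interval at time $t$ it gives an error bound of order $t/\sqrt n$, which says nothing once $t$ exceeds $\sqrt n$.

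In this paper we ask how accurate $\hat U_n$ is at all times simultaneously. The difficulty is that $\hat F_n$ has finite support. It therefore never satisfies Cramér's condition, on which the usual sharp forms of Blackwell's theorem rest.

The answer depends on $\Delta(s)=|1-\varphi(s)|$. Informally, a frequency $s$ with small $\Delta(s)$ leaves a ripple in $U$ of amplitude $1/s$, which lasts for a time of order $1/\Delta(s)$. The sample determines $\varphi(s)$ to within $\sqrt{\Delta(s)/n}$, so the ripple is eventually misjudged by a fraction $\min\{1,(n\Delta(s))^{-1/2}\}$. This suggests an error of order
$$\rho_n=\sup_{s\ge1}\frac1{s\sqrt{1+n\Delta(s)}}.\tag{1.1}$$
We prove that this is the correct order, on a least favourable interval, for every nonarithmetic lifetime distribution with finite variance. Root-$n$ behaviour thus has a threshold at $\Delta(s)\approx s^{-2}$. Above it, with a margin of $\log\log s$, we obtain asymptotic normality and bootstrap bands of constant width on the whole half-line. This covers every such distribution with an absolutely continuous component.

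The upper bounds come from comparing a sample with a random half of itself. The change in the renewal measure is a convolution of three factors: the difference of the two empirical distributions, and their two renewal measures. We show that the renewal measure of the whole sample smooths the difference. The remaining factor is controlled by a renewal theorem that uses only a bounded range of frequencies.

Section 2 states the results and Section 3 proves them. Section 4 discusses renewal equations, earlier work and what remains open.

## 2. Main results

Except in Theorem 2.5, we assume that
$$F\text{ is a nonarithmetic distribution on }[0,\infty)\text{ with finite second moment.}\tag{2.1}$$
Let $X,X_1,X_2,\dots$ be independent with distribution $F$. Put $\mu=EX$, $\mu_2=EX^2$ and $\varphi(s)=Ee^{isX}$. Nonarithmetic means that $\Delta(s)=|1-\varphi(s)|>0$ for $s\ne0$.

For another lifetime distribution $H$ we write $\mu_H,\varphi_H,U_H$. The empirical renewal measure is $\hat U_n=U_{\hat F_n}$. We set $U_H=0$ if $H$ is the unit mass at zero, a case that arises with exponentially small probability.

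Let $\mathcal I$ be the class of intervals $(x_1,x_2]\subset\mathbb R$ of length at most one, and put
$$\|\sigma\|=\sup_{I\in\mathcal I}|\sigma(I)|.$$
Renewal measures are thus elements of $\ell^\infty(\mathcal I)$. Weak convergence in this space is understood as in van der Vaart and Wellner (1996).

The numbers (1.1) tend to zero, and $\sqrt n\rho_n$ increases to $(\inf_{s\ge1}s^2\Delta(s))^{-1/2}\in(0,\infty]$.

**THEOREM 2.1.** *Assume (2.1).*

(i) *For every sequence $I_n\in\mathcal I$, we have $\hat U_n(I_n)-U(I_n)=O_P(\rho_n)$.*

(ii) *We have $\|\hat U_n-U\|=O_P(\rho_n\sqrt{\log\log n})$. If $F$ has finite support, then $\|\hat U_n-U\|=O_P(\rho_n)$.*

(iii) *There are $c>0$ and $I_n\in\mathcal I$ such that $P(|\hat U_n(I_n)-U(I_n)|\ge c\rho_n)\ge c$ for all large $n$.*

(iv) *There is $c>0$ such that, for all large $n$, one can find $I\in\mathcal I$ and a distribution $H$ with*
$$\tfrac12\le dH/dF\le\tfrac32,\qquad\int(dH/dF-1)^2\,dF\le1/n$$
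*and the following property. For every estimator based on $n$ observations, under at least one of $F$ and $H$, the probability of missing the true renewal measure of $I$ by $c\rho_n$ or more is at least $1/6$.*

In particular, the error is $O_P(n^{-1/2})$ along every sequence in $\mathcal I$ if and only if $\liminf_{s\to\infty}s^2\Delta(s)>0$. Asymptotic normality needs slightly more.

**THEOREM 2.2.** *Assume (2.1), and let $Z_n=\sqrt n(\hat U_n-U)$.*

(i) *Suppose that $s^2\Delta(s)/\log\log s\to\infty$ as $s\to\infty$, or that $F$ has finite support and $s^2\Delta(s)\to\infty$. Then $Z_n$ converges weakly in $\ell^\infty(\mathcal I)$ to a tight centred Gaussian process $Z$. With $V=U\star U$,*
$$\operatorname{cov}(Z(I),Z(J))=\operatorname{cov}(V(I-X),V(J-X)).$$

(ii) *If $Z_n$ converges weakly in $\ell^\infty(\mathcal I)$ to a tight limit, then $s^2\Delta(s)\to\infty$.*

(iii) *There is an $F$ satisfying (2.1), with bounded support and $\liminf s^2\Delta(s)/\log\log s>0$, for which $Z_n$ has no tight weak limit.*

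For confidence bands, draw $n$ values with replacement from the sample and let $U_n^\circ$ be their empirical renewal measure. Let $\hat q_n(\alpha)$ be the $\alpha$-quantile of $\sqrt n\|U_n^\circ-\hat U_n\|$, conditionally on the sample.

**THEOREM 2.3.** *Under the assumptions of Theorem 2.2(i), for $0<\alpha<1$,*
$$P\big(\sqrt n\|\hat U_n-U\|\le\hat q_n(\alpha)\big)\to\alpha.$$

For finitely many atoms the criteria are exact and purely arithmetical.

**COROLLARY 2.4.** *Let $F$ have support $\{1,\alpha_1,\dots,\alpha_d\}\subset(0,\infty)$, with some $\alpha_i$ irrational. For $q\in\mathbb N$ put $\langle q\alpha\rangle=\max_i\operatorname{dist}(q\alpha_i,\mathbb Z)$.*

(i) *$\|Z_n\|=O_P(1)$ if and only if $\liminf q\langle q\alpha\rangle>0$.*

(ii) *$Z_n$ has a tight weak limit if and only if $q\langle q\alpha\rangle\to\infty$.*

*For $d=1$, the condition in (i) says that $\alpha_1$ is badly approximable, and the condition in (ii) never holds. For $d\ge2$, both hold for Lebesgue almost all $(\alpha_1,\dots,\alpha_d)$.*

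The simplest case of our smoothing argument gives an inequality that needs no assumptions.

**THEOREM 2.5.** *There is an absolute constant $c>0$ such that, for every distribution function $F$ on $\mathbb R$, all $k,n\ge1$ and all $y>0$,*
$$P\Big(\max_{j\le k}\sup_x|\hat F_n^{\star j}(x)-F^{\star j}(x)|>y\sqrt{k/n}\Big)\le2e^{-cy^2}.$$

## 3. Proofs

Subsection 3.1 counts the frequencies at which $\Delta$ is small, and subsection 3.2 proves a renewal theorem with remainder. Subsection 3.3 introduces random halving. The central estimate is in subsection 3.4, and subsection 3.5 transfers it to samples and bootstrap samples. Subsection 3.6 prepares the lower bounds, and subsection 3.7 assembles the theorems.

Positive constants $c,C$ depend only on $F$ and may change from line to line. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, with $q\ge2$. For an interval $J$, let $|\sigma|_J$ be the supremum of $|\sigma(A)|$ over subintervals $A\subset J$. Let $[f]_J$ be $\sup_J|f|$ plus the variation of $f$ on $J$. Decomposing $f$ into monotone parts gives, for half-open $J$,
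$$\Big|\int_Jf\,d\sigma\Big|\le[f]_J\,|\sigma|_J.\tag{3.1}$$
Convolutions of locally finite measures on $[0,\infty)$ converge absolutely on bounded sets, and we rearrange them freely.

### 3.1. *Near-periods*

The function $D(s)=(E|e^{isX}-1|^2)^{1/2}$ is even and subadditive, and
$$D^2=2(1-\operatorname{Re}\varphi)\le2\Delta,\qquad|\operatorname{Im}\varphi|\le D,\qquad D(s)\le\sqrt{\mu_2}\,|s|,\qquad|\varphi'-i\mu|\le\sqrt{\mu_2}\,D.$$
The first lemma is a real-variable version of Lemma 2.5 of Boyer (2015).

**LEMMA 3.1.** *There are $a\in(0,1]$ and $c_0>0$ with the following property. If $D(s)\le c_0$, then $\operatorname{Im}\varphi'\ge\mu/2$ on $[s-a,s+a]$, and there is $s'$ with $|s'-s|\le a/2$, $\varphi(s')$ real and $\Delta(s')\le CD(s)^2$.*

PROOF. Take $a=\min\{1,\mu/(4\mu_2)\}$ and $c_0=\min\{\mu/(4\sqrt{\mu_2}),a\mu/4\}$. On $[s-a,s+a]$ we have $D\le\mu/(2\sqrt{\mu_2})$, which gives the bound on the derivative. Hence $\operatorname{Im}\varphi$ has a zero $s'$ within $2D(s)/\mu$ of $s$. There $\Delta(s')=D(s')^2/2\le CD(s)^2$. □

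For $T\ge1$ put
$$\tau(T)=\int_1^T\Delta(s)^{-2}\,ds,\qquad\Delta_*(T)=\min_{1\le s\le T}\Delta(s).$$

**LEMMA 3.2.** $\displaystyle\tau(T)\le C\sum_{j:\,1\le2^j\le T}\frac{2^j}{\Delta_*(2^{-j}T)}.$

PROOF. Let $E_y=\{s\in[1,T]:\Delta(s)\le y\}$ and $\beta(y)=\inf\{s\ge1:\Delta(s)\le y\}$. Consider $y\le y_0$, where $y_0$ is a small constant.

Suppose two points of $E_y$ are at distance $r>a$. Then $D(r)^2\le8y$, so Lemma 3.1 gives $s'$ within $a/2$ of $r$ with $\Delta(s')\le C_1y$, where $C_1\ge1$. Since $\Delta$ is bounded away from zero on $[a/2,1]$, we have $s'>1$ if $y_0$ is small. Therefore $r\ge\beta(C_1y)/2$.

If $E_y$ is nonempty, then $\beta(C_1y)\le T$, and a maximal subset of $E_y$ with mutual distances exceeding $a$ has at most $3T/\beta(C_1y)$ points. By the bound on $\operatorname{Im}\varphi'$, the part of $E_y$ within $a$ of any one of them has measure at most $4y/\mu$. Consequently
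$$\tau(T)=\int_0^\infty2y^{-3}|E_y|\,dy\le CT+CT\int_{\{\beta(y)\le T\}}\frac{dy}{y^2\beta(y)}.$$
If $2^{-j-1}T<\beta(y)\le2^{-j}T$, then $2^j\le T$ and $y\ge\Delta_*(2^{-j}T)$. This range of $y$ contributes at most $C2^j/\Delta_*(2^{-j}T)$. The term $CT$ is absorbed by the last summand, because $\Delta\le2$. □

For $u\ge0$ define $T_u$ by $\tau(T_u)=u$, and put
$$g(r)=\frac1r\int_0^r\frac{du}{T_u},\qquad g(0)=1,\qquad h(t)=\sup_{0\le r\le t}g(r)\Big(\frac{1+r}{1+t}\Big)^{3/5}.$$
Then $g$ is nonincreasing and $g\le h\le1$. Since $T_u$ increases and $T_u\le1+4u$,
$$g(r)\ge\max\Big\{\frac1{T_r},\frac{\log(1+4r)}{4r}\Big\}.\tag{3.2}$$

**LEMMA 3.3.** (i) *For $1\le t\le n$, we have $\sqrt t\,h(t)\le C\sqrt n\rho_n$.*

(ii) *Let $\ell(s)=1$ or $\ell(s)=\log\log(s+16)$. If $s^2\Delta(s)/\ell(s)\to\infty$, then $\sqrt{t\ell(t)}\,h(t)\to0$.*

PROOF. (i) For $1\le s\le1/(2\rho_n)$, definition (1.1) gives $n\Delta(s)\ge\frac34(s\rho_n)^{-2}$. By Lemma 3.2, $\tau(T)\le Cn\rho_n^2T^2$ for $T\le1/(2\rho_n)$. Whether or not $T_u$ lies in this range, it follows that $1/T_u\le C\rho_n\sqrt{n/u}$ for $u\le n$. As $g\le1\le C\sqrt n\rho_n$, we get $g(r)\le C\rho_n\sqrt{n/(1+r)}$ for $r\le n$, which implies (i).

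(ii) Since $\ell(s)/s^2$ decreases to zero, $T^2\Delta_*(T)/\ell(T)\to\infty$. In Lemma 3.2 the terms with $2^j\le\sqrt T$ therefore sum to $o(T^2/\ell(T))$, and the others sum to $O(T^{3/2})$. Hence $T_u\ge\sqrt u$ eventually, and $1/T_u=o((u\ell(u))^{-1/2})$. The comparison function is regularly varying with index $-1/2>-3/5$, so the same bound holds for $g$ and $h$. □

### 3.2. *A renewal theorem with remainder*

Let $\lambda$ be Lebesgue measure on $[0,\infty)$, and put $W_H=U_H-\lambda/\mu_H$. Let $\mathcal H(u)$ consist of the distributions $H$ on $[0,\infty)$ with
$$\int x^2\,dH\le2\mu_2,\qquad|\varphi_H-\varphi|\le\Delta/2\quad\text{on }[0,T_u].$$
Nothing is assumed about higher frequencies, and $H$ may be arithmetic. Letting $s\to0$ shows that $|\mu_H-\mu|\le\mu/2$. The inequality of Lorden (1970) then gives
$$U_H([x,x+1])\le U_H([0,1])\le\mu_H^{-1}+\mu_H^{-2}\int y^2\,H(dy)\le C.\tag{3.3}$$

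**PROPOSITION 3.4.** *If $H\in\mathcal H(u)$, $I=(x_1,x_2]\in\mathcal I$ and $0\le r\le\min\{u,x_1^+\}$, then $|W_H(I)|\le Cg(r)$.*

PROOF. By (3.3) we may assume $r\ge1$. Put $T=T_r$ and
$$\omega(s)=\frac1{1-\varphi_H(s)}-\frac i{\mu_Hs}.$$
For $|s|\le1$ we have $|1-\varphi_H(s)|\ge c|s|$, $1-\varphi_H(s)=-i\mu_Hs+O(s^2)$ and $\varphi_H'(s)=i\mu_H+O(s)$. Hence $|\omega|\le C$ and $|\omega'|\le C/|s|$ there. For $1\le|s|\le T$ we have $|\omega|+|\omega'|\le C\Delta^{-2}$.

Let $f$ be continuous and $O(x^{-2})$ at infinity, and let $\hat f(s)=\int f(x)e^{-isx}dx$ vanish outside $[-T,T]$. Then
$$\int f\,dW_H=\frac1{2\pi}\int\hat f(s)\omega(s)\,ds.\tag{3.4}$$
Indeed, $e^{-yx}W_H(dx)$ has transform $\omega(s+iy)$ for $y>0$. By the same Taylor expansion, this converges boundedly to $\omega(s)$ on $0<|s|\le T$ as $y\downarrow0$.

Fix a Schwartz probability density $\kappa$ whose transform vanishes outside $[-1,1]$. Its convolution $M$ with $(1+x^2)^{-1}$ is comparable to $(1+x^2)^{-1}$, and $\hat M(s)=\pi e^{-|s|}\hat\kappa(s)$ is Lipschitz. For a large enough $C$, the functions
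$$f_\pm(x)=\int_IT\kappa(T(x-y))\,dy\pm C\sum_{j=1}^2M(T(x-x_j))$$
satisfy $f_-\le1_I\le f_+$ and $\int(f_+-f_-)\,dx\le C/T$. As $U_H$ is positive,
$$|W_H(I)|\le C/T+\max_\pm\Big|\int f_\pm\,dW_H\Big|.$$

Now $\hat f_\pm(s)=e^{-isx_1}\psi_\pm(s)$, where $\psi_\pm$ is Lipschitz, vanishes outside $(-T,T)$ and satisfies $|\psi_\pm|+|\psi_\pm'|\le C/(1+|s|)$. The range $|s|\le1/r$ contributes $O(1/r)$ to (3.4). On the rest we integrate by parts and obtain the bound
$$\frac Cr\Big(1+\log r+\int_1^T\frac{ds}{s\Delta(s)^2}\Big).$$
The last integral equals $rg(r)$, and (3.2) completes the proof. □

We use the proposition in the following form. Fix $1\le t\le u$, write $h=h(t)$, and put
$$p(x)=ht^{3/5}(1+|x|)^{-3/5}1_{\{x\ge-1\}}.$$
Let $H\in\mathcal H(u)$ and $x\le4t$. For $I\in\mathcal I$ and any interval $B$ of length at most $2h$, both contained in $[x-1,x+1]$,
$$|W_H(I)|\le Cp(x),\qquad U_H(B)+\lambda(B)\le Cp(x).\tag{3.5}$$
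The first bound follows from the proposition and the definition of $h$. For the second, cover $B$ by three members of $\mathcal I$ of length $h$, and note that $h\le Cp(x)$ on $[-1,4t]$. For $x<-1$ all terms vanish.

### 3.3. *Random halving*

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs. Suppose that a family of vectors $v(A)\in\mathbb R^n$ contains zero and satisfies $|v(A)-v(A')|^2\le|m(A)-m(A')|$ for some function $m$ with values in $[0,L^2]$. The family is covered by $1+r^{-2}$ balls of radius $rL$. Dudley's entropy bound [Ledoux and Talagrand (1991), Chapter 11] therefore gives, with an absolute constant,
$$\Big\|\sup_A\Big|\sum_i\varepsilon_iv_i(A)\Big|\Big\|_q\le C\sqrt q\,L.\tag{3.6}$$

Given real numbers $y_1,\dots,y_{2n}$, put
$$K=\frac1{2n}\sum_{i=1}^{2n}\delta_{y_i},\qquad\nu=\frac1{2n}\sum_{i=1}^n\varepsilon_i(\delta_{y_i}-\delta_{y_{n+i}}),\qquad K'=K+\nu.$$
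Thus $K'$ is the empirical distribution of one random member of each pair.

**LEMMA 3.5.** *Let $b$ be a probability measure, $J$ an interval and $k\ge1$. If $S_k$ has distribution $K^{\star k}$, then, with an absolute constant,*
$$\big\|\,|\nu\star K^{\star(k-1)}\star b|_J\big\|_q\le C\sqrt{\frac q{nk}}\,\big(E\,b(J-S_k)^2\big)^{1/2}.$$
*Moreover, with $\chi^2=\sum_y\nu\{y\}^2/K\{y\}$, summed over the atoms of $K$,*
$$|\nu\star K^{\star(k-1)}\star b|_J\le\chi k^{-1/2}\big(E\,b(J-S_k)^2\big)^{1/2}.$$
*If $K$ has at most $d$ atoms, then $E\chi^2\le d/(2n)$.*

PROOF. For an interval $A\subset J$, let $f_A(y)=K^{\star(k-1)}\star b(A-y)$. This is the conditional expectation of $b(A-S_k)$ given that any specified summand equals $y$. After centring, the $k$ conditional expectations are projections onto orthogonal subspaces. As in Hoeffding (1948), it follows that
$$k\operatorname{var}_Kf_A\le E\,b(A-S_k)^2\le E[b(A-S_k)\,b(J-S_k)]=:m(A).$$
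The right-hand side is a measure in $A$.

We have $\int f_A\,d\nu=\sum_i\varepsilon_iv_i(A)$, where $v_i(A)=(f_A(y_i)-f_A(y_{n+i}))/(2n)$. The vector $v(A)$ is additive in $A$, and
$$|v(A)|^2\le n^{-1}\operatorname{var}_Kf_A\le m(A)/(nk).$$
Apply (3.6) to the initial segments of $J$. Every subinterval is a difference of two of them, so the first bound follows.

The second bound is the Cauchy–Schwarz inequality $|\int f_A\,d\nu|\le\chi(\operatorname{var}_Kf_A)^{1/2}$. The last assertion follows from $E\nu(B)^2\le K(B)/(2n)$, valid for every set $B$. □

### 3.4. *The renewal measure under halving*

For lifetime distributions $H,H'$ with positive means, the renewal equation gives
$$U_{H'}-U_H=(H'-H)\star U_H\star U_{H'}.\tag{3.7}$$
This identity is also the starting point of Grübel and Pitts (1993). Apply it to $K'$ and $K$, and put $e_\nu(x)=\int(y-x)^+\nu(dy)$. On $[0,\infty)$ the measure $\nu\star\lambda\star\lambda$ has density $e_\nu-(\mu_{K'}-\mu_K)$. Substituting $U_H=W_H+\lambda/\mu_H$ twice yields
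$$W_{K'}-W_K=\nu\star U_K\star W_{K'}+\frac{\nu\star\lambda\star W_K}{\mu_{K'}}+\frac{e_\nu\,\lambda}{\mu_K\mu_{K'}}.\tag{3.8}$$
The first term is the difficult one. Let $\mathcal I_t=\{I\in\mathcal I:I\subset[t,3t]\}$.

**PROPOSITION 3.6.** *Let $1\le t\le u$ and $K\in\mathcal H(u)$, and put*
$$\Gamma_t=1_{\{K'\in\mathcal H(u)\}}\sup_{I\in\mathcal I_t}|\nu\star U_K\star W_{K'}(I)|.$$
*Then $\|\Gamma_t\|_q\le Ch(t)\sqrt{qt/n}$. Also $\Gamma_t\le C\chi\sqrt t\,h(t)$ for every choice of signs.*

PROOF. Write $h=h(t)$.

*Step 1: factorization.* For $\theta\ge1$ let
$$\pi_k=\theta^{-1}(1-\theta^{-1})^{k-1},\qquad G=G_\theta=\sum_{k\ge1}\pi_kK^{\star(k-1)}.$$
Then
$$U_K=2\int_1^\infty G_\theta^{\star3}\,d\theta,$$
because the coefficient of $K^{\star k}$ on the right is $(k+1)(k+2)\int_0^1x(1-x)^kdx=1$.

The probability measure $G$ satisfies $G\le U_K/\theta$ and $\int x^2dG\le C\theta^2$. In particular, unit intervals have mass at most $C/\theta$. Hence, for every $v$ and every Borel set $B$,
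$$\int_B(1+|v-y|)^{-3/5}G(dy)\le C\theta^{-3/5}G(B)^{2/5}.\tag{3.9}$$
To see this, split the integral at $|v-y|=\theta G(B)$ if that number is at least one, and otherwise bound the integrand by one.

Let $J_l=[lh,(l+1)h)$ for $0\le l\le3t/h$. Given $I=(x_1,x_2]\in\mathcal I_t$, put $f(x)=G\star W_{K'}(I-x)$. This function vanishes for $x>3t$, so (3.1) gives
$$|\nu\star U_K\star W_{K'}(I)|\le2\int_1^\infty\sum_l[f]_{J_l}\,|\nu\star G\star G|_{J_l}\,d\theta.\tag{3.10}$$

*Step 2: a deterministic bound for $f$.* Suppose that $K'\in\mathcal H(u)$. On $J_l+y$, the variation of $x\mapsto W_{K'}(I-x)$ is at most the mass that $U_{K'}+\lambda/\mu_{K'}$ gives to two intervals of length $h$. By (3.5),
$$[f]_{J_l}\le C\int p(x_1-lh-y)\,G(dy)\le Cw_l,$$
where
$$w_l=\begin{cases}h,&\theta\le t,\ lh\le t/2,\\ h(t/\theta)^{3/5},&\theta\le t,\ lh>t/2,\\ ht/\theta,&\theta>t.\end{cases}$$
In the first case the integrand is at most $Ch$ for $y\le t/4$. The set $\{y>t/4\}$ has mass at most $C\theta^2/t^2$, and by (3.9) it contributes at most $Ch(\theta/t)^{1/5}$. The second case is (3.9) with $B=\mathbb R$. In the third, only $y\le4t$ contributes, and $G([0,4t])\le Ct/\theta$.

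The numbers $w_l$ depend neither on $I$ nor on the signs. This disposes of the supremum over $I$ and of the dependence between $\nu$ and $W_{K'}$.

*Step 3: the random factor.* Lemma 3.5 with $b=G$ gives
$$\big\|\,|\nu\star G\star G|_{J_l}\big\|_q\le C\sqrt{q/n}\sum_k\pi_k\sqrt{m_{kl}/k},\qquad m_{kl}=E\,G(J_l-S_k)^2.\tag{3.11}$$
Let $R$ have distribution $G$ and be independent of $S_k$. If $S_k+R\in J_l$, then $R\le4t$ and $J_l-S_k\subset[R-h,R+h]$. Using $G\le U_K/\theta$ and (3.5), we get
$$m_{kl}=E\big[G(J_l-S_k);\,S_k+R\in J_l\big]\le\frac C\theta\,E\big[p(R);\,S_k+R\in J_l\big].\tag{3.12}$$

Suppose first that $\theta\le t$. On the event in (3.12) we have $1+lh/\theta\le(1+S_k/\theta)(1+R/\theta)$. Moreover,
$$E(1+R/\theta)^2p(R)\le Ch(t/\theta)^{3/5},$$
by (3.9) on $\{R\le\theta\}$ and by $ER^2\le C\theta^2$ on its complement. Since $ES_k^2\le Ck^2$,
$$\sum_l(1+lh/\theta)^2m_{kl}\le C(1+k/\theta)^2\,\frac h\theta\Big(\frac t\theta\Big)^{3/5}.$$
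On the other hand,
$$\sum_l\frac{w_l^2}{(1+lh/\theta)^2}\le Ch\theta+Cht\Big(\frac t\theta\Big)^{6/5-2}\le Ch\theta\Big(\frac t\theta\Big)^{1/5}.$$
By the Cauchy–Schwarz inequality,
$$\sum_lw_l\sqrt{m_{kl}}\le Ch(1+k/\theta)(t/\theta)^{2/5}.$$

Now let $\theta>t$. Then (3.12) and (3.9), with $B=[0,4t]$, give $\sum_lm_{kl}\le Cht/\theta^2$. Also $\sum_lw_l^2\le Cht^3/\theta^2$, so that
$$\sum_lw_l\sqrt{m_{kl}}\le Ch(t/\theta)^2.$$

*Step 4: summation.* We have $\sum_k\pi_kk^{-1/2}(1+k/\theta)\le C\theta^{-1/2}$. Combining (3.10), (3.11) and Minkowski's inequality,
$$\|\Gamma_t\|_q\le Ch\sqrt{\frac qn}\left(\int_1^t\Big(\frac t\theta\Big)^{2/5}\frac{d\theta}{\sqrt\theta}+\int_t^\infty\Big(\frac t\theta\Big)^2\frac{d\theta}{\sqrt\theta}\right)\le Ch\sqrt{\frac{qt}n}.$$
For the second assertion, use the second bound of Lemma 3.5 in place of the first in (3.11). □

### 3.5. *Samples and bootstrap samples*

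We treat two schemes together. In the first, $H=F$ and $Y_i=X_i$. In the second, $H=\hat F_n$ and $Y_1,Y_2,\dots$ are conditionally independent draws from $\hat F_n$. Let $H_N$ be the empirical distribution of $Y_1,\dots,Y_N$. All probabilities here are unconditional. In both schemes the $Y_i$ are exchangeable with marginal distribution $F$, and
$$E\Big|\int f\,d(H_n-F)\Big|^2\le\frac2nE|f(X)-Ef(X)|^2.\tag{3.13}$$
Let $\Omega_u$ be the event that $H$ and all $H_N$, $N\ge n$, belong to $\mathcal H(u)$.

**LEMMA 3.7.** *For $0<\eta\le1$, we have $\limsup_nP(\Omega_{\eta n}^c)\le C\eta$.*

PROOF. By exchangeability, $H_N-F$ is a reversed martingale in $N$. Doob's maximal inequality therefore applies to each of the two seminorms below.

The first is $\int_0^\infty(1+x)|(H_N-F)((x,\infty))|\,dx$. It controls the difference of the second moments and also $\sup_s|\varphi_{H_N}(s)-\varphi(s)|/|s|$. Since $\Delta(s)\ge cs$ on $[0,1]$, a small value ensures all the requirements of $\mathcal H(u)$ except the one on $[1,T_u]$. At $N=n$ its expectation is at most
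$$\int_0^\infty(1+x)\min\{2P(X>x),n^{-1/2}\}\,dx\to0.$$

The second is $\sup_{1\le s\le T_u}|\psi_N(s)|$, where $\psi_N=(\varphi_{H_N}-\varphi)/(1-\varphi)$. From (3.13) and $1-|\varphi|^2\le2\Delta$ we get $E|\psi_n|^2\le C/(n\Delta)$ and $E|\psi_n'|^2\le C/(n\Delta^3)$. Hence
$$E\sup_{[1,T_u]}|\psi_n|^2\le E|\psi_n(1)|^2+2\int_1^{T_u}E|\psi_n\psi_n'|\,ds\le\frac{C(1+u)}n.$$
This proves the claim for the $H_N$. The requirement on $H=\hat F_n$ in the second scheme is covered by the first scheme. □

**PROPOSITION 3.8.** *For each $n$ and $u\ge1$ there are nonnegative random variables $\xi_t,\zeta,\zeta_t$ such that, on $\Omega_u$ and for $1\le t\le u$,*
$$\sqrt n\sup_{I\in\mathcal I_t}|W_{H_n}(I)-W_H(I)|\le\sqrt t\,h(t)(\xi_t+\zeta)+\zeta_t.$$
*Here $\zeta_t$ is nonincreasing in $t$, and*
$$\|\xi_t\|_q\le C\sqrt q,\qquad\|\zeta\|_2\le C,\qquad\|\zeta_t\|_2\le C\|(X-t)^+\|_2.$$
*If $F$ has finite support, one can take $\xi_t=0$.*

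PROOF. On $\Omega_u$ we have $W_{H_N}(I)\to W_H(I)$ almost surely, by (3.7), (3.3), the Glivenko–Cantelli theorem and the strong law. It is therefore enough to sum bounds for $W_{H_N}-W_{H_{2N}}$ over $N=n,2n,4n,\dots$. By exchangeability, $(H_N,H_{2N})$ has the same law as the pair $(K',K)$ built from $Y_1,\dots,Y_{2N}$ and independent signs. We bound the three terms of (3.8).

The first is covered by Proposition 3.6.

The measure $\nu\star\lambda$ has density $-\nu((y,\infty))$. By (3.5) and the Cauchy–Schwarz inequality, the second term at $I=(x_1,x_2]\in\mathcal I_t$ is at most
$$C\Big(\int_0^\infty(1+y)\,\nu((y,\infty))^2dy\Big)^{1/2}\Big(\int_0^\infty\frac{p(x_1-y)^2}{1+y}\,dy\Big)^{1/2}.$$
The first integral does not involve $t$ and has expectation at most $C/N$. Splitting the second at $t/2$ bounds it by $Ch(t)^2(\log(1+t)+t^{1/5})\le Cth(t)^2$.

The third term is at most $C\sup_{x\ge t}|e_\nu(x)|$. For $x<x'$, the coefficient vectors of the sign sums $e_\nu(x)$ and $e_\nu(x')$ have squared distance at most
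$$\frac1{2N}\int\big\{((y-x)^+)^2-((y-x')^+)^2\big\}K(dy).$$
So (3.6) gives $\|\sup_{x\ge t}|e_\nu(x)|\,\|_2\le CN^{-1/2}\|(X-t)^+\|_2$.

Each bound carries the factor $N^{-1/2}$, and these factors sum to at most $Cn^{-1/2}$. The three normalized sums define $\xi_t$, $\zeta$ and $\zeta_t$. For finite support we use the bound involving $\chi$ in Proposition 3.6. As $\chi$ does not depend on $t$ and $E\chi^2\le C/N$, that contribution can be included in $\zeta$. □

Dyadic values of $t$ cover all intervals whose left endpoint lies in $[1,u)$. For the remaining intervals, (3.7) and Proposition 3.4 give, on $\Omega_u$,
$$\begin{aligned}|U_{H_n}(I)-U_H(I)|&\le C|H_n-H|_{\mathbb R}&&\text{if }x_1<1,\\|W_{H_n}(I)-W_H(I)|&\le Ch(u)&&\text{if }x_1\ge u.\end{aligned}\tag{3.14}$$

### 3.6. *Resonances*

For $z=s+iy$ with $s\ge1$ and $0<y\le1$, and for a difference $\sigma$ of renewal measures, define
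$$L_z(\sigma)=\frac ys\int e^{izx}\sigma(dx)=\frac{izy}{s(1-e^{-iz/s})}\int_{-1}^\infty e^{izx}\sigma((x,x+1/s])\,dx.$$
The equality follows from Fubini's theorem. As $|1-e^{-iz/s}|\ge\sin1$,
$$|L_z(\sigma)|\le Cy\int_{-1}^\infty e^{-yx}|\sigma((x,x+1/s])|\,dx\le C\|\sigma\|.\tag{3.15}$$
For a renewal measure,
$$L_z(U_H)=\frac y{s(1-\varphi_H(z))},\qquad|L_z(U_H)|\le\frac1{s\int(1-e^{-x})H(dx)}.\tag{3.16}$$

Call $s\ge1$ a *resonance* if $\varphi(s)$ is real and $\Delta(s)\le\Delta_0$, where $\Delta_0<1$ is a small constant. At a resonance we write $\Delta=\Delta(s)$, $z=s+i\Delta$ and $\gamma_n=(1+n\Delta)^{-1/2}$. Then $|1-\varphi(z)|\le(1+\mu)\Delta$. By (3.16), for $0<\gamma\le1$,
$$|\varphi_H(z)-\varphi(z)|\ge\gamma\Delta\quad\Longrightarrow\quad|L_z(U_H-U)|\ge c\gamma/s.\tag{3.17}$$

**LEMMA 3.9.** *If $\Delta_0$ is small enough, there is $n_0$ such that the following hold for every resonance and all $n\ge n_0$.*

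(i) $P(|L_z(\hat U_n-U)|\ge c\gamma_n/s)\ge1/30$.

(ii) *Some $H$ satisfying the two displayed conditions of Theorem 2.1(iv) has $\|U_H-U\|\ge c\gamma_n/s$.*

PROOF. (i) Let $R_j=e^{isX_j}-\varphi(s)$, and let $R_j'$ be independent copies. We have
$$|R_j|^2=1-\varphi(s)^2-2\varphi(s)\operatorname{Re}R_j,\qquad\Delta\le1-\varphi(s)^2\le2\Delta.$$
By symmetry and the Paley–Zygmund inequality for sign sums,
$$\Big|\sum(R_j-R_j')\Big|^2\ge\frac12\sum|R_j-R_j'|^2$$
with probability at least $1/12$. By Chebyshev's inequality, $|\sum R_j\overline{R_j'}|\le n\Delta/4$ with probability at least $1-64/n$.

Suppose both events occur, and that $|\sum R_j|$ and $|\sum R_j'|$ are both less than $n\gamma_n\Delta/4$. Then $\sum|R_j|^2$ and $\sum|R_j'|^2$ are each at least $n\Delta/2$, so $\sum|R_j-R_j'|^2\ge n\Delta/2$. Hence
$$\Big|\sum(R_j-R_j')\Big|\ge\tfrac12\sqrt{n\Delta}\ge\tfrac12n\gamma_n\Delta,$$
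a contradiction. It follows that
$$P\big(|\varphi_{\hat F_n}(s)-\varphi(s)|\ge\gamma_n\Delta/4\big)\ge1/24-32/n.$$

Replacing $s$ by $z$ changes this difference by a variable with second moment at most $\mu_2\Delta^2/n$. The change exceeds $\gamma_n\Delta/8$ with probability at most $64\mu_2(n^{-1}+\Delta_0)$. Now apply (3.17).

(ii) The standard deviation of $e^{izX}$ is at least $\sqrt\Delta-\Delta\sqrt{\mu_2}\ge\sqrt{\Delta/2}$. So the real or the imaginary part of $e^{izx}-\varphi(z)$, call it $\psi$, has variance $w\ge\Delta/4$. Put $dH=(1+b\psi)\,dF$ with $b=\min\{1/4,(nw)^{-1/2}\}$. The two conditions hold, and
$$|\varphi_H(z)-\varphi(z)|\ge bw\ge\gamma_n\Delta/16.$$
Apply (3.17) and (3.15). □

### 3.7. *Proofs of the theorems*

We first record what is known on bounded time intervals. Suppose lifetime distribution functions satisfy $\sqrt n(F_n-F)\to f$ uniformly. Then their renewal functions satisfy $\sqrt n(U_{F_n}-U)\to f\star V$ uniformly on bounded sets. This is Proposition 3.14 of Grübel and Pitts (1993), applied to truncated lifetimes.

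The indicators of half-lines, together with the identity function, form an $F$-Donsker class. Hence the empirical process and two conditionally independent bootstrap processes converge jointly to three independent copies of the $F$-Brownian bridge $\mathbb G$ [Giné and Zinn (1990)]. The delta method now gives the following statement under (2.1) alone.

(B) *On $\{I\in\mathcal I:I\subset(-\infty,b]\}$, for any fixed $b$, the process $Z_n$ and two conditionally independent copies of $\sqrt n(U_n^\circ-\hat U_n)$ converge jointly to three independent copies of the tight process $Z(I)=\mathbb G(V(I-\cdot))$.*

The process $Z$ is not identically zero. Indeed, choose $x$ with $0<P(X\le x)<1$. The variable $V((-\infty,x-X])$ is positive exactly when $X\le x$, so $V(I-X)$ is nonconstant for some $I\in\mathcal I$.

PROOF OF THEOREM 2.1. Take the first scheme and $u=\eta n$. On $\Omega_u$ we have $|1/\mu_{\hat F_n}-1/\mu|\le C|\mu_{\hat F_n}-\mu|$. Also $E|\hat F_n-F|_{\mathbb R}^2\le C/n$. Proposition 3.8, (3.14) and Lemma 3.3(i) give
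$$\sup_{I\in\mathcal I}E\big[(\hat U_n(I)-U(I))^2;\,\Omega_{\eta n}\big]\le C\rho_n^2/\eta.\tag{3.18}$$
Together with Lemma 3.7, this proves (i).

There are at most $1+\log_2n$ dyadic values of $t$ in $[1,u]$. Taking $q=2+\log\log n$ shows that the maximum of $\xi_t$ over them is $O_P(\sqrt{\log\log n})$. For finite support $\xi_t=0$. This proves (ii).

For the lower bounds, choose $s$ attaining at least half the supremum in (1.1). If $\Delta(s)$ is below a suitable constant, Lemma 3.1 replaces $s$ by a nearby resonance. Thus, for each $n$, either some resonance has $\gamma_n/s\ge c\rho_n$, or $\rho_n\le Cn^{-1/2}$.

In the first case, fix $\eta$ so that $P(\Omega_{\eta n}^c)\le1/60$ for large $n$. By Lemma 3.9(i) and the first inequality in (3.15), some $I_n$ satisfies
$$E\big[|\hat U_n(I_n)-U(I_n)|;\,\Omega_{\eta n}\big]\ge c\rho_n.$$
Then (3.18) and the Paley–Zygmund inequality give (iii). In the second case, (iii) follows from (B) with a fixed $I$ for which $Z(I)$ is nondegenerate.

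For (iv) we need an admissible $H$ with $\|U_H-U\|\ge c\rho_n$. In the first case Lemma 3.9(ii) provides one. In the second, take $x$ as above and put
$$dH=\big(1+n^{-1/2}(1_{(x,\infty)}-P(X>x))\big)\,dF.$$
The elementary renewal theorem gives $\|U_H-U\|\ge|1/\mu_H-1/\mu|\ge cn^{-1/2}$. In both cases choose $I$ attaining half of $\|U_H-U\|$. The total variation distance between the two laws of the sample is at most $\frac12\sqrt{e-1}<\frac23$. For any estimator, the two probabilities of an error of at least $\frac12|U_H(I)-U(I)|$ therefore sum to at least $1/3$. □

PROOF OF THEOREM 2.2(i) AND THEOREM 2.3. We claim that, in both schemes and for every $\gamma>0$,
$$\lim_{J\to\infty}\limsup_nP\Big(\sqrt n\sup_{I\in\mathcal I,\ I\subset[2^J,\infty)}|W_{H_n}(I)-W_H(I)|>\gamma\Big)=0.\tag{3.19}$$
On $\Omega_{\eta n}$ the random variable in (3.19) is at most
$$\max_{j\ge J,\ 2^j\le\eta n}2^{j/2}h(2^j)(\xi_{2^j}+\zeta)+\zeta_{2^J}+C\sqrt n\,h(\eta n).$$
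By Lemma 3.3(ii), the last term tends to zero for fixed $\eta$. The middle term tends to zero in $L^2$ as $J\to\infty$, uniformly in $n$.

For the first term, the moment bounds give $P(\xi_{2^j}>x\sqrt{\log j})\le2j^{-cx^2}$. So $\max_{j\ge2}\xi_{2^j}/\sqrt{\log j}$ is bounded in probability, uniformly in $n$. Under the first hypothesis of the theorem, Lemma 3.3(ii) gives $2^{j/2}h(2^j)\sqrt{\log j}\to0$. Under the second, $\xi_{2^j}=0$ and $2^{j/2}h(2^j)\to0$. In either case Lemma 3.7 bounds the left side of (3.19) by $C\eta$, and $\eta$ is arbitrary.

Beyond $2^J$, the process $\sqrt n(U_{H_n}-U_H)$ is thus uniformly close to
$$I\mapsto\sqrt n(1/\mu_{H_n}-1/\mu_H)\lambda(I),$$
which is a fixed function times an $O_P(1)$ variable. On the other intervals (B) applies. The finite partition criterion [van der Vaart and Wellner (1996), Theorem 1.5.6] gives asymptotic tightness. Hence the joint convergence in (B) holds on all of $\mathcal I$, which proves Theorem 2.2(i).

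Let $Q$ be the distribution function of $\|Z\|$. By Tsirelson (1975), it can jump only at the lower end of its support. That point is zero, since $Z$ is tight, centred and Gaussian, and it carries no mass, since $Z$ is nondegenerate. So $Q$ is continuous.

Let $Q_n$ be the conditional distribution function of $\sqrt n\|U_n^\circ-\hat U_n\|$. Joint convergence of the two bootstrap copies gives $EQ_n(x)\to Q(x)$ and $EQ_n(x)^2\to Q(x)^2$. Hence $Q_n\to Q$ uniformly in probability, and $Q(\hat q_n(\alpha))\to\alpha$ in probability. As $Q(\|Z_n\|)$ is asymptotically uniform, Theorem 2.3 follows. □

PROOF OF THEOREM 2.2(ii) AND (iii). Suppose that $Z_n$ has a tight weak limit. Let $z_j=s_j+iy_j$ with $s_j\to\infty$ and $0<y_j\le1$. By (3.15) and the Hahn–Banach theorem, the $L_{z_j}$ extend to uniformly bounded linear functionals on $\ell^\infty(\mathcal I)$. The functions
$$\Phi_J=\min\Big\{1,\sup_{j\ge J}|L_{z_j}|\Big\}$$
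are therefore uniformly bounded and uniformly Lipschitz. So $E\Phi_J(Z_n)$ converges uniformly in $J$ as $n\to\infty$ [van der Vaart and Wellner (1996), Section 1.12]. For each fixed $n$, however, (3.16) shows that $\Phi_J(Z_n)\to0$ as $J\to\infty$. Consequently
$$\lim_{J\to\infty}\lim_{n\to\infty}E\Phi_J(Z_n)=0.\tag{3.20}$$

If $s^2\Delta(s)$ does not tend to infinity, Lemma 3.1 gives resonances $s_j\to\infty$ with $s_j^2\Delta(s_j)\le C$. For each of them $\lim_n\sqrt n\gamma_n/s_j\ge c$, and Lemma 3.9(i) contradicts (3.20). This proves (ii).

For (iii), let $F$ put mass $w_j=c4^{-j}\log(j+2)$ at $2^{-j}$, $j\ge0$, where $c$ is the normalizing constant. This distribution satisfies (2.1). On $[2^j,2^{j+1}]$ we have $\Delta\ge(1-\cos1)w_j$, which gives the required lower limit.

Put $z_j=\pi2^j+iw_j$ and $f_j(x)=1-\operatorname{Re}e^{iz_jx}$. At the atoms above $2^{-j}$ we have $|1-e^{iz_jx}|\le w_j$, and the other atoms have total mass at most $Cw_j$. Thus $|1-\varphi(z_j)|$, $Ef_j(X)$ and $Ef_j(X)^2$ are all at most $Cw_j$. Also $0\le f_j\le2$ and $f_j(2^{-j})\ge1$.

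By (3.16) and the delta method, finitely many of the $L_{z_j}(Z_n)$ converge jointly to variables of modulus at least
$$\frac{c|N_j|}{\sqrt{\log(j+2)}},\qquad N_j=\frac{\mathbb Gf_j}{\sqrt{w_j}}.$$
The Gaussian variables $N_j$ have bounded variances. Let $J\le j$ and $j+3\le k\le2J$, so that $w_k/w_j\le1/32$. The function $f_k/\sqrt{w_k}-f_j/\sqrt{w_j}$ is then at least $1/(2\sqrt{w_k})$ at the atom $2^{-k}$, and its mean tends to zero as $J\to\infty$. Hence $\operatorname{var}(N_k-N_j)\ge1/5$ for large $J$.

Sudakov's minoration and Gaussian concentration [Ledoux and Talagrand (1991), Chapter 3] now give $\max_{J\le j\le2J}N_j\ge c\sqrt{\log J}$ with probability tending to one. This contradicts (3.20). □

With $w_j=c4^{-j}$, the same computation and (3.15) show that $\|Z_n\|$ is not bounded in probability, although $\rho_n=O(n^{-1/2})$. So the extra factor in Theorem 2.1(ii) cannot in general be replaced by a constant.

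PROOF OF COROLLARY 2.4. Here $D(2\pi x)$ is comparable to the largest of the distances from $x,x\alpha_1,\dots,x\alpha_d$ to $\mathbb Z$. Therefore $D(2\pi q)\le C\langle q\alpha\rangle$, and $D(2\pi x)\ge c\langle q\alpha\rangle$ when $|x-q|\le1/2$. By $D^2\le2\Delta$ and Lemma 3.1, the quantities $\liminf s^2\Delta(s)$ and $\liminf q^2\langle q\alpha\rangle^2$ agree up to constant factors. Now apply Theorems 2.1 and 2.2.

For $d=1$, Dirichlet's approximation theorem gives $\liminf q\langle q\alpha\rangle\le1$. For $d\ge2$, use the Borel–Cantelli lemma and $\sum q^{-d}<\infty$. □

PROOF OF THEOREM 2.5. In the notation of subsection 3.3,
$$K'^{\star j}-K^{\star j}=\sum_{i=1}^j\nu\star K^{\star(i-1)}\star K'^{\star(j-i)}.$$
Convolution with a probability measure does not increase $|\cdot|_{\mathbb R}$. Lemma 3.5 with $b=\delta_0$ and $J=\mathbb R$ therefore gives
$$\Big\|\max_{j\le k}|\hat F_N^{\star j}-\hat F_{2N}^{\star j}|_{\mathbb R}\Big\|_q\le C\sum_{i\le k}\sqrt{\frac q{Ni}}\le C\sqrt{\frac{qk}N},$$
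with absolute constants. Sum over $N=n,2n,4n,\dots$, noting that $|\hat F_N^{\star j}-F^{\star j}|_{\mathbb R}\le j|\hat F_N-F|_{\mathbb R}\to0$ almost surely. The resulting moment bounds, for all $q\ge2$, imply the stated tail bound. □

## 4. Comments

### 4.1. *Renewal equations*

For a locally bounded function $z$ on $[0,\infty)$, the equation $y=z+y\star F$ has the solution $z\star U$. By (3.1),
$$\sup_{t\ge0}|z\star\hat U_n(t)-z\star U(t)|\le\|\hat U_n-U\|\sum_{j\ge0}[z]_{[j,j+1)}.$$
The sum is finite, for example, when $z$ is bounded, monotone and integrable. For any $z$ with a finite sum, Theorems 2.1(ii) and 2.2(i) thus carry over to the estimated solution, in the unweighted supremum norm. Under its hypotheses, Theorem 2.3 gives asymptotically conservative bands for all such equations and all times at once.

### 4.2. *Earlier work*

Frees (1986) estimated the renewal function at a fixed time by U-statistics. The plug-in estimator was analysed by Grübel and Pitts (1993) and by Harel, O'Cinneide and Schneider (1995). Politis and Pitts (2000) extended the approach of Grübel and Pitts to solutions of renewal-type equations, obtaining consistency, asymptotic normality, efficiency and bootstrap bounds. Corollary 2.4 shows that no theorem assuming only moment conditions can give asymptotic normality in the norm used here.

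The Fourier method of subsection 3.2 goes back to Stone (1965). Polynomial lower bounds on $|1-\varphi|$ were used for remainder estimates by Carlsson (1983) and Boyer (2015). Boyer also exploits the approximate additive structure of near-periods that underlies Lemma 3.2. Blanchet and Glynn (2007) prove renewal theorems that are uniform over families of distributions, under a uniform Cramér condition, which excludes empirical distributions.

Comparison with a double sample is due to Vapnik and Chervonenkis (1971). Repeated halving is a standard device of discrepancy theory; see Matoušek, Welzl and Wernisch (1993).

Theorem 2.5 shows that resampling $k$ out of $n$ observations with replacement estimates the law of a sum of $k$ terms consistently, uniformly over all $F$, whenever $k/n\to0$. For sampling without replacement, bounds of this type hold for general statistics [Romano and Shaikh (2012)]. With replacement, the general theory requires $k^2/n\to0$ or a further condition on the effect of ties [Bickel, Götze and van Zwet (1997)]. A related distribution-free result is the bound of Zaitsev (1983), which compares sums with Bernoulli and with Poisson multiplicities.

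### 4.3. *What remains open*

We have not treated arithmetic distributions or infinite variance. Apart from Theorem 2.5, we have also not treated steps of both signs, which Grübel and Pitts allow. For infinite support, a factor $\log\log s$ separates the necessary and the sufficient condition in Theorem 2.2. Part (iii) of that theorem shows that the sufficient growth condition cannot be relaxed to a positive lower limit, but we do not have a criterion that decides every distribution in between.
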